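# The price of order invariance in adaptive image compression

Claude

*Autonomous unpublished manuscript*

**Index Terms:** *Image Compression, Sequential Data Compression, Specialist Model, Bayesian Probability Assignment, Progressive Transmission, Adaptive Regret*

## Abstract

The specialist algorithm SBayes codes every rectangle of an $n\times n$ image within $O(\log Nn)$ bits of the best of $N$ probability models. We call this excess the *local redundancy*. Unlike a Bayesian method, SBayes has a code length that changes when the coefficients are reordered or sent progressively. We show that this is unavoidable. For a particular pair of models, with two layers per coefficient sent in an arbitrary order, the best local redundancy of any Bayesian method is $\Theta(n^{4/3})$, and a code with fixed blocks attains it. For the same pair and any family of regions that includes the whole image, we determine the optimum up to logarithmic factors. When $L$ layers are sent as $L$ raster scans, $2\le L\le n$, the optimum for this pair is $\Omega(Ln)$, and quadtree weighting is within a factor $O(\log n)$ of it. For every pair of distinct positive models, order invariance alone forces local redundancy $\Omega(n)$. If the guarantee is required only for rectangles sent without interruption, $O(\log Nn)$ becomes possible. Under the planted clique conjecture, however, there are two models for which no polynomial time order invariant method achieves even $O(n^{1/2-\epsilon})$.

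## 1 Introduction

Suppose that an $n\times n$ image is to be coded sequentially using $N$ probability models, each suited to some parts of the image. Lee [9] applies the algorithm SBayes of Freund, Schapire, Singer and Warmuth [7] to this problem, with one specialist for each rectangle and model. The method works for a local reason. In any order of transmission, the bits spent on the coefficients of any rectangle exceed the code length of any one model on that rectangle by at most $O(\log Nn)$. A bound against tilings follows by adding over the tiles.

Two small examples in [9, Examples 3 and 4] show that SBayes lacks two properties of Bayesian methods. Its code length changes when the coefficients are reordered, and it changes when they are sent progressively. The differences are a fraction of a bit, and they could be taken for an accident of the update rule. The one dimensional theory supports this view. For intervals of a sequence read from left to right, the specialist construction coincides with Fixed Share, which is a Bayesian method and has optimal local redundancy [1].

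In this paper, we ask how small the local redundancy can be when the code length is required to be invariant. The answers for rectangles and two models are as follows.

| Method | Order of transmission | Best local redundancy |
|---|---|---|
| Unrestricted (SBayes) | any | $O(\log n)$ |
| Bayesian | any, two layers | $\Theta(n^{4/3})$ |
| Bayesian | $L$ raster layers, $2\le L\le n$ | $\Omega(Ln)$ and $O(Ln\log n)$ |
| Order invariant | two raster passes | $\Omega(n)$ and $O(n\log n)$ |
| Order invariant | rectangle sent without interruption | $O(\log n)$ |

The lower bounds for Bayesian methods hold for every prior and use one specific pair of models. The $\Omega(n)$ bound holds for every pair of distinct positive models and every joint distribution on images. None of these bounds restricts computation. The last line cannot be attained in polynomial time for all pairs of models if the planted clique conjecture holds.

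Guarantees for every region are studied in learning theory as adaptive regret [1], as subgroup regret [5], and for piecewise regular functions on grids [4]. Koolen, Adamskiy and Warmuth [8] use specialists to give a Bayesian interpretation to certain tracking algorithms. Bayesian image codes based on trees appear in [9, 12] and descend from context tree weighting [14].

The closest negative result that we know is due to Ryabko [13]. He constructs an infinite class of predictors for which every prior on the class has linear regret, although sublinear regret is possible. Our classes are finite, and Bayesian methods have small total redundancy against them. What fails is the division of the code length among the regions. Order invariance is studied in [15], where it forces an exponential family on learners that store a point estimate and a count. We know of no earlier bound on its cost in local redundancy.

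The main contribution is to determine this cost. Section 2 gives the definitions and shows that the two invariances together characterize Bayesian methods. Section 3 treats Bayesian methods, first on rectangles and then on general families of regions. Section 4 treats methods that are only order invariant.

## 2 Preliminaries

Logarithms are to base 2, and all code lengths are ideal code lengths.

### 2.1 Layers and Schedules

An image has a set $V$ of $t\ge2$ positions. The coefficient at each position is a string of $L$ symbols from a finite alphabet, called its *layers*. In practice these are a coarse quantization and its refinements. A *schedule* is an ordering of the $tL$ symbols in which the layers of each coefficient keep their natural order. It is known to the encoder and the decoder.

A *model* is a distribution for one coefficient, and $C$ is a set of $N\ge2$ models. Except in Theorem 1, the models are *positive*: they give every value positive probability. We write $c(x_S)=\prod_{i\in S}c(x_i)$. A *labelling* $z\in C^V$ defines the distribution $p_z(x)=\prod_i z_i(x_i)$ on images.

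### 2.2 Local Redundancy

Let $\mathcal R$ be a family of subsets of $V$, called *regions*, with $V\in\mathcal R$. Unless stated otherwise, $V$ is the $n\times n$ grid and $\mathcal R$ consists of all rectangles.

At step $s$, an algorithm gives probability $a_s$ to the symbol that occurs. Model $c$ gives it probability $c_s$, conditional on the earlier layers of the same coefficient. The *redundancy on $R$ relative to $c$* is

$$\sum_{s\text{ at a position in }R}\log\frac{c_s}{a_s}.$$

The *local redundancy* is the maximum of this sum over all images, all $R\in\mathcal R$, all $c\in C$, and a specified set of schedules.

SBayes has $m=N|\mathcal R|$ specialists $(R,c)$, each with initial weight $1/m$. It multiplies the weight of $(R,c)$ by $c_s/a_s$ at each step in $R$, and the weights always sum to one [7, 9]. No weight exceeds one, so its local redundancy is at most $\log m$ over all schedules.

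Suppose that an algorithm has local redundancy at most $r$ on some schedule and assigns probability $Q(x)$ to the image $x$ on that schedule. If $z$ is constant on each of $k$ regions that partition $V$, then adding the redundancies gives

$$Q(x)\ge 2^{-kr}p_z(x).\tag{1}$$

### 2.3 Invariance

A *Bayesian method* is specified by an arbitrary prior $\mu$ on labellings. If $\sigma_i$ is the part of coefficient $i$ sent so far, the probability assigned so far is

$$\sum_z\mu(z)\prod_i z_i(\sigma_i).\tag{2}$$

This includes every mixture of quadtree models or tilings built from $C$.

Consider now an algorithm that, like SBayes, accepts arbitrary models. At each step it is shown the position and the $N$ conditional distributions of the next symbol. The models may vary with the position and may assign zero probabilities. Let $v_i\in[0,1]^N$ list the probabilities that the models give to $\sigma_i$, with all entries equal to one if nothing has been sent. Call the algorithm *invariant* if the probability assigned so far is a function $Q$ of $(v_i)_{i\in V}$ alone. Thus neither the order nor the division into layers matters. A standard additivity argument identifies these algorithms.

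**Theorem 1** *An invariant algorithm that accepts arbitrary models with two layers is a Bayesian method, with a prior that does not depend on the models.*

**Proof.** Fix all arguments of $Q$ except $v_i$. Let $w,w'$ be nonnegative vectors with $w+w'\in[0,1]^N$. We can choose the models so that the first layer produces $v_i=w+w'$ and a binary second layer produces either $w$ or $w'$. The algorithm's two conditional probabilities sum to one, so $Q(w+w')=Q(w)+Q(w')$.

A nonnegative additive function on $[0,1]^N$ is linear with nonnegative coefficients. Hence $Q$ is multilinear with nonnegative coefficients $\mu(z)$. These sum to one because $Q=1$ before anything is sent. This is (2). $\square$

## 3 Bayesian Methods

### 3.1 Cancelling Evidence

The lower bounds of this section use the following pair $C^*=\{c_0,c_1\}$. The layers are independent symbols from $\{0,1,*\}$. Model $c_z$ gives probability $1/2$ to the symbol $z$ and $1/4$ to each of the other two. We identify labellings with elements of $\{0,1\}^V$.

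The *blank* $*$ has probability $1/4$ under both models. Sending it changes neither the posterior nor the redundancy. A bit together with its complement has probability $1/8$ under both models, so a later layer can cancel the evidence in an earlier one.

Fix a prior $\mu$. Let $b(u|z)$ be $2/3$ if $u=z$ and $1/3$ otherwise. For $u\in\{0,1\}^V$ and disjoint $A,B\subseteq V$, put

$$P(u_S)=\sum_z\mu(z)\prod_{i\in S}b(u_i|z_i),\qquad J(A,B)=\log\frac{P(u_{A\cup B})}{P(u_A)P(u_B)}.$$

Sending the bit $u_i$ at each $i\in S$ has probability $(3/4)^{|S|}P(u_S)$. Write $\bar u$ for the complement of $u$.

**Lemma 2** *Suppose that the posterior equals $\mu$, that $A\subseteq R$, and that $B\cap R=\emptyset$. Sending $u_A,u_B,\bar u_A,\bar u_B$ in this order adds $J(A,B)$ to the redundancy on $R$, relative to either model. Sending $u_B,u_A,\bar u_B,\bar u_A$ adds $-J(A,B)$. In both cases the posterior returns to $\mu$.*

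**Proof.** In the first order, the joint probabilities after the first three phases are

$$(3/4)^{|A|}P(u_A),\qquad (3/4)^{|A|+|B|}P(u_{A\cup B}),\qquad 8^{-|A|}(3/4)^{|B|}P(u_B).$$

The symbols in $R$ are those of the first and third phases. The product of their conditional probabilities is therefore $8^{-|A|}2^{-J(A,B)}$, while either model gives them $8^{-|A|}$.

In the second order, the same calculation shows that the symbols in $B$ receive $8^{-|B|}2^{-J(A,B)}$. All the symbols together have probability $8^{-|A|-|B|}$ under every labelling. So the symbols in $A$ receive $8^{-|A|}2^{J(A,B)}$, and in both orders the posterior is restored. $\square$

We call these four phases a *loop*. A loop transfers code length between $R$ and its complement and leaves no trace in the posterior. A method with small local redundancy must therefore keep $J$ small. We will show that it then cannot learn that distant coefficients share a model.

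Let $Z$ be a random labelling. Given $Z$, let the bits $U_i$ be independent with distributions $b(\cdot|Z_i)$. Define

$$K_Z(S)=\mathbf E\log\frac{\prod_{i\in S}b(U_i|Z_i)}{P(U_S)},\qquad \kappa=1-h(1/3)>0.08,$$

where $h$ is the binary entropy function.

**Lemma 3** *The following hold.*

1. *For disjoint $A,B$, we have $K_Z(A\cup B)=K_Z(A)+K_Z(B)-\mathbf E J(A,B)$, with $J$ evaluated at $U$.*
2. *If $S$ contains $k$ positions whose labels are independent fair bits, then $K_Z(S)\ge\kappa k$.*
3. *If the local redundancy on some schedule is at most $r$, and $Z$ is always constant on each of $k$ regions that partition $V$, then $K_Z(S)\le kr$.*

**Proof.** The first statement follows from the definitions. For the second, $K_Z(S)$ is the mutual information $I(Z;U_S)$ plus a relative entropy, and the $k$ positions alone provide information $\kappa k$. For the third, sum (1) over the images whose first layer on $S$ is $u_S$. This gives $P(u_S)\ge2^{-kr}\prod_{i\in S}b(u_i|z_i)$. $\square$

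### 3.2 Arbitrary Schedules

Regions $R_1,\dots,R_T$ divide $V$ into *cells*. Two positions are in the same cell if each $R_j$ contains both or neither. Define

$$\gamma=\gamma(\mathcal R)=\max\ \frac{\sum_{\text{cells }E}\min(|E|,M)}{M+T},\tag{3}$$

where the maximum is over integers $M\ge1$ and $T\ge0$ and regions $R_1,\dots,R_T\in\mathcal R$. Note that $\gamma\ge1$. The parameter is large when a few regions cut much of the image into small cells.

**Theorem 4** *Let $\mathcal R$ be any family containing $V$, and let $L\ge2$. Every Bayesian method for $C^*$ has local redundancy at least $\kappa\gamma(\mathcal R)$ over all schedules.*

**Proof.** Let $r$ be the local redundancy. Let $Z$ be constant on $V$, with value a fair bit. Fix $M$ and $R_1,\dots,R_T$. Choose disjoint sets $S_1,\dots,S_M$ so that each cell $E$ meets $\min(|E|,M)$ of them.

We call these sets *pieces*, cut all pieces successively by $R_1,\dots,R_T$, and follow the sum of $K_Z$ over the pieces. By Lemma 3, the sum is initially at most $Mr$.

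Cutting by $R$ increases the sum by

$$\mathbf E\sum_{\text{pieces }S}J(S\cap R,\ S\setminus R).$$

For any value of $U$, we can run the loops for the pairs $(S\cap R,S\setminus R)$ one after another and then send blanks. The pieces are disjoint, so two layers suffice. By Lemma 2, the redundancy on $R$ for this image and schedule is the sum inside the expectation. Each cut therefore increases the sum of $K_Z$ by at most $r$.

At the end there are $\sum_E\min(|E|,M)$ nonempty pieces, and each contributes at least $\kappa$. Thus $\kappa\sum_E\min(|E|,M)\le(M+T)r$. $\square$

For upper bounds we use a *block code*. Partition $V$ into $p$ blocks, and let the prior choose a uniformly random model independently for each block. Write

$$\operatorname{cut}_R(B)=\min(|B\cap R|,|B\setminus R|).$$

For general $C$, let $\Lambda$ be $L$ times the logarithm of the largest ratio between two models' conditional probabilities for the same symbol after the same earlier layers. For $C^*$ we have $\Lambda=L$.

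**Lemma 5** *Over all schedules, the block code has local redundancy at most*

$$p\log N+\Lambda\max_R\sum_{\text{blocks }B}\operatorname{cut}_R(B).$$

**Proof.** Each prediction is an average of the models' predictions. So the redundancy on any $k$ positions lies in $[-k\Lambda,k\Lambda]$. The redundancy on a whole block is at most $\log N$. Hence the redundancy on $B\cap R$ is at most $\Lambda|B\cap R|$, and also at most $\log N+\Lambda|B\setminus R|$. Add over the blocks. $\square$

The two bounds meet for rectangles, and for boxes in any dimension.

**Theorem 6** *Fix $d\ge1$ and $L\ge2$, and let $\mathcal R$ consist of all boxes in $\{1,\dots,n\}^d$. The smallest local redundancy over all schedules of a Bayesian method for $C^*$ is*

$$\Theta\big(n^{d^2/(d+1)}\big).$$

*This is $\Theta(\sqrt n)$ for intervals and $\Theta(n^{4/3})$ for rectangles. The upper bound holds for every fixed set of positive models.*

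**Proof.** Let $s=\lceil n^{1/(d+1)}\rceil$. The boxes $\{i:i_j\le\ell s\}$, for $1\le j\le d$ and $1\le\ell<n/s$, number at most $dn/s$. They divide the grid into cells of at most $s^d$ positions. Taking $M=s^d$ in (3) gives

$$\gamma\ge\frac{n^d}{s^d+dn/s}=\Big(\frac1{d+1}-o(1)\Big)n^{d^2/(d+1)}.$$

Theorem 4 gives the lower bound.

For the upper bound, use these cells as blocks. There are $\lceil n/s\rceil^d$ of them, and a box cuts at most $2d\lceil n/s\rceil^{d-1}$. Both terms in Lemma 5 are $O(n^{d^2/(d+1)})$. $\square$

In this setting, then, no prior improves on fixed square blocks of side $n^{1/3}$ by more than a constant factor. For other families the gap from SBayes is larger still.

**Example 7** *Let $V=\{0,1\}^d$, and let $\mathcal R$ consist of $V$ and the $d$ sets $\{i:i_j=1\}$. With the models $C^*$ and two layers, SBayes has local redundancy at most $\log(2d+2)$. Taking $M=1$ and $T=d$ in (3) shows that every Bayesian method has local redundancy at least $\kappa2^d/(d+1)$.*

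### 3.3 Arbitrary Regions

We now show that block codes are nearly optimal for every family of regions. The first step of the proof resembles the construction of indivisible sets by Malliaris and Shelah [10]. The last step is the reweighting method of Chazelle and Welzl [6].

**Theorem 8** *For every family $\mathcal R$ containing $V$, there is a partition of $V$ into $O(\gamma\log^2t)$ blocks such that, for all $R\in\mathcal R$,*

$$\sum_B\operatorname{cut}_R(B)=O\big(\gamma(\log^2t+\log|\mathcal R|)\big).$$

*Consequently, for fixed $L\ge2$, the smallest local redundancy over all schedules of a Bayesian method for $C^*$ lies between $\kappa\gamma$ and $O(\gamma(\log^2t+\log|\mathcal R|))$.*

**Proof.** Put $g=\lceil2\gamma\rceil$ and $\lambda=\lceil\ln t\rceil$.

*Step 1.* Start with the single class $V$. While some region divides a class into two parts of at least $g$ positions each, split that class by that region.

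After $T_0\ge1$ splits there are $T_0+1$ classes. Each has at least $g$ positions and is a union of cells of the regions used. By (3) with $M=g$,

$$(T_0+1)g\le\gamma(g+T_0)\le\gamma g+T_0g/2.$$

So the process stops with $T_0\le2\gamma\le g$. Every subset $B$ of a final class satisfies $\operatorname{cut}_R(B)\le g$ for all $R$.

*Step 2.* Let $W\subseteq V$ have $w\ge1$ positions, and let $\nu$ be a distribution on $\mathcal R$. We claim that some $B\subseteq W$ satisfies

$$|B|\ge\frac{w}{12\gamma\lambda},\qquad \mathbf E_{R\sim\nu}\operatorname{cut}_R(B)\le1,\qquad\max_R\operatorname{cut}_R(B)\le g.\tag{4}$$

Let $M=\lceil w/(12\gamma\lambda)\rceil$. If $M=1$, take a single position. Otherwise $M<w/(6\gamma\lambda)$.

For $i\in W$, let $\Gamma(i)$ consist of the $j\in W$ that a region drawn from $\nu$ separates from $i$ with probability at most $1/M$. If $M>g$, keep only those $j$ that are in the class of $i$.

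Suppose some $\Gamma(i)$ has at least $M$ elements, and let $B$ be any $M$ of them. Then $\operatorname{cut}_R(B)$ is at most the number of elements of $B$ separated from $i$, which has expectation at most one. Also, either $|B|\le g$ or $B$ lies in one class. So (4) holds.

Suppose instead that $|\Gamma(i)|\le M-1$ for all $i\in W$. Draw $M\lambda$ regions independently from $\nu$. If $M>g$, add the $T_0$ regions of Step 1. This makes at most $M(\lambda+1)$ regions.

Let $e_i$ be the number of elements of $W$ in the cell of $i$. An element of $W\setminus\Gamma(i)$ lies in that cell with probability at most $(1-1/M)^{M\lambda}\le1/t$. Hence $\mathbf E e_i\le M$. By (3) and Jensen's inequality,

$$\gamma M(\lambda+2)\ge\mathbf E\sum_{i\in W}\min\Big(1,\frac M{e_i}\Big)\ge\sum_{i\in W}\mathbf E\frac M{M+e_i}\ge\frac w2 .$$

The left side is at most $3\gamma M\lambda<w/2$. This contradiction proves the claim.

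*Step 3.* Choose the blocks one at a time. Let $\ell_R$ be the sum of $\operatorname{cut}_R(B)$ over the blocks already chosen. Apply (4) with $W$ the set of remaining positions and $\nu(R)$ proportional to $2^{\ell_R/g}$.

Each block removes at least a fraction $1/(12\gamma\lambda)$ of the remaining positions. So the number of blocks is $p\le12\gamma\lambda\ln t+1$.

Since $2^a\le1+a$ on $[0,1]$, each block multiplies $\sum_R2^{\ell_R/g}$ by at most $1+1/g$. At the end, therefore, $\ell_R\le g\log|\mathcal R|+p\log e$ for every $R$. The last assertion of the theorem follows from Theorem 4 and Lemma 5. $\square$

### 3.4 Progressive Transmission in Raster Order

The schedules used so far were chosen by an adversary. We return to rectangles and to the *progressive raster schedule* of [9], which sends each layer of the whole image in raster order before starting the next.

**Theorem 9** *Let $L\ge2$. On the progressive raster schedule alone, every Bayesian method for $C^*$ has local redundancy $\Omega(\min(Ln,n^2))$.*

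**Proof.** Let $r$ be the local redundancy. Let $Z$ be constant on each column, with independent fair bits for different columns. Lemma 3 gives $K_Z(\text{row})\ge\kappa n$ for each row.

Let $R=A$ be the top $j$ rows and let $B$ be row $j+1$. The loop $u_A,u_B,\bar u_A,\bar u_B$ fits into two raster layers, with blanks elsewhere. So $J(A,B)\le r$. Adding the rows one at a time gives

$$K_Z(V)\ge\kappa n^2-(n-1)r.$$

The columns partition $V$, so $K_Z(V)\le nr$. Hence $r\ge\kappa n/2$, which settles $L=2$ and $L=3$.

For $L\ge4$, give each phase of a loop its own layer. Either loop of Lemma 2 can then be run for any rectangle, and repeated $\lfloor L/4\rfloor$ times. Thus

$$|J(A,B)|\le r':=r/\lfloor L/4\rfloor$$

whenever some rectangle contains $A$ and misses $B$.

Let $Z'$ be constant on $V$, with value a fair bit. On any one column, $Z$ and $Z'$ have the same distribution. Apply the first part of Lemma 3 along the rows for $Z$, then along the columns for $Z$, and then along the columns for $Z'$:

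$$\kappa n^2-nr'\le K_Z(V)\le\sum_{\text{columns }S}K_{Z'}(S)+nr'\le K_{Z'}(V)+2nr'\le r+2nr'.$$

So $r\ge\kappa n^2/(1+3n/\lfloor L/4\rfloor)$. $\square$

Treating the coefficients independently gives local redundancy at most $n^2\log N$. The other term is matched, up to a logarithm, by the quadtree weighting method of [9, Section 3.2]. We use the full quadtree, with $n$ a power of two, and the uniform prior on $C$. A *raster pass* sends one symbol from each coefficient of some subset of $V$, in raster order.

**Theorem 10** *For any $N$ positive models and any schedule consisting of $L$ raster passes, quadtree weighting has local redundancy at most $(16n+20Ln\log n)\log2N$.*

**Proof.** Let $\sigma_D$ be the data sent so far in the node $D$. At a leaf, the weighted probability is $Q_D=\frac1N\sum_cc(\sigma_D)$. At an internal node with children $D'$, it is

$$Q_D=\frac1{2N}\sum_cc(\sigma_D)+\frac12\prod_{D'}Q_{D'}.$$

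Thus $Q_D\ge c(\sigma_D)/(2N)$ for every node and model. It follows that

$$f_D=\log\Big(Q_D\Big/\prod_{D'}Q_{D'}\Big)$$

always lies in $[-1,4\log2N]$, an interval of length at most $5\log2N$.

Fix a rectangle $R$. Call a node *mixed* if it meets both $R$ and its complement, and *pure* otherwise. One of the four lines bounding $R$ passes through each mixed node. So there are at most $4n/s$ mixed nodes of side $s$, at most $4n$ mixed nodes in all, and at most $16n$ maximal pure nodes. At all times,

$$\log Q_V=\sum_{D\text{ mixed}}f_D+\sum_{D\text{ maximal pure}}\log Q_D.$$

The code length spent on $R$ is the net decrease of this expression during the steps in $R$. A pure node outside $R$ contributes nothing. A pure node inside $R$ contributes at most $\log(1/c(x_D))+\log2N$.

Now take a mixed node $D$ of side $s$. Among the steps in $D$, those in $R$ form at most $s$ runs in each pass. Each run decreases $f_D$ by at most $5\log2N$. The mixed nodes of side $s$ therefore contribute at most $20Ln\log2N$. Adding over the $\log n$ possible sides gives the bound. $\square$

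## 4 Order Invariance Alone

We now send each coefficient as a single symbol and allow the algorithm to be designed for a fixed $C$. It is *order invariant* if it assigns each image the same probability $q(x)$ in every order. Its predictions are then the conditional distributions of $q$.

The distribution $q$ need not be a mixture of the $p_z$. For example, it may estimate parameters or use contexts. In particular it may react to the unusual images of Section 3, so a different argument is needed.

### 4.1 Two Passes

A *two pass order* sends some subset of the coefficients in raster order, and then the rest in raster order. In the next proof, the first pass shows a pattern of columns, while the complete image is an ordinary sample from a single model.

**Theorem 11** *Let $C=\{c,c'\}$ be any two distinct positive models. Let $\alpha=\min_ac(a)/c'(a)$, and let $I>0$ be the mutual information between a uniform choice from $C$ and one sample from the chosen model. Every order invariant algorithm has local redundancy at least $\alpha In/2$ over the two pass orders.*

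**Proof.** Let the local redundancy be $r<\infty$. By (1), $q$ is positive.

Draw the coefficients $X_i$ independently from $c$. Independently of $X$, draw a labelling $Z\in C^V$ by choosing a uniform model for each column. Given $X$ and $Z$, put each position $i$ into a set $H$ independently with probability

$$\alpha Z_i(X_i)/c(X_i)\le1.$$

Then $\Pr(i\in H,\ X_i=a\mid Z)=\alpha Z_i(a)$. So $H$ is independent of $Z$ and contains each position with probability $\alpha$. Given $H$ and $Z$, the coefficients in $H$ are independent with distributions $Z_i$. Define

$$K(S)=\mathbf E\log\frac{p_Z(X_{H\cap S})}{q(X_{H\cap S})}.$$

Conditioning on $H$ and arguing as in Lemma 3, we get $K(\text{row})\ge\alpha nI$ and $K(V)\le nr$.

Let $R$ be the top $j$ rows and let $S$ be row $j+1$. Put $A=H\cap R$ and $B=H\cap S$, and use the two pass order whose first pass sends $A\cup B$. This order begins with $A$, then $B$, then $R\setminus A$. The coefficients of $R$ therefore receive probability $q(X_A)q(X_{R\cup B})/q(X_{A\cup B})$. The bound on local redundancy gives

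$$r\ge\log\frac{q(X_{A\cup B})}{q(X_A)q(X_B)}+\log\frac{c(X_R)}{q(X_R\mid X_B)}.$$

The pair $(B,X_B)$ is independent of $X_R$, and $X_R$ has distribution $c$. So the expectation of the last term is an average of relative entropies and is nonnegative. The expectation of the other term is $K(R)+K(S)-K(R\cup S)$. Hence

$$K(R\cup S)\ge K(R)+\alpha nI-r.$$

Adding the rows one at a time gives $nr\ge K(V)\ge\alpha n^2I-(n-1)r$. $\square$

By Theorem 10, quadtree weighting has local redundancy $O(n\log n)$ on these orders. It is therefore within a logarithmic factor of the best order invariant algorithm.

### 4.2 One Visit

In the last proof, the transmission of $R$ is interrupted just once. We now require the guarantee only for rectangles that are sent without interruption, as when a user requests a region of interest. Say that $q$ has *one visit redundancy* at most $r$ if

$$q(x_{R\cup S})\ge2^{-r}c(x_R)\,q(x_S)\tag{5}$$

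for every image $x$, rectangle $R$, model $c$, and set $S$ disjoint from $R$.

This weaker guarantee is attained by a discrete version of Matheron's dead leaves model [11]. Draw an infinite sequence of specialists $(R,c)$ independently and uniformly. Label each position with the model of the first specialist that covers it.

**Theorem 12** *The Bayesian method with the dead leaves prior has one visit redundancy at most $\log m=O(\log Nn)$.*

**Proof.** With probability $1/m$, the first specialist is $(R,c)$. Given this event, $R$ has label $c$, and the labels outside $R$ have their unconditional distribution. This gives (5) with $2^{-r}=1/m$. $\square$

The appearance of overlapping rectangles is forced. Suppose that $q$ satisfies (5) and that $q\ge2^{-kr}p_z$. Let $z'$ be obtained from $z$ by painting a rectangle $R$ with the model $c$. The inequality $q\ge2^{-kr}p_z$ passes to the marginals on $V\setminus R$, so (5) gives $q\ge2^{-(k+1)r}p_{z'}$. By induction,

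$$q\ge2^{-kr}p_z\quad\text{if $z$ is painted by $k$ successive rectangles, the first being $V$.}\tag{6}$$

Thus an order invariant method must also compete with rectangles that occlude one another. This has a computational cost.

The *planted clique conjecture* concerns a random graph on $v$ vertices with edge probability $1/2$. It states that, for every $\delta>0$, no polynomial time test with error probability tending to zero distinguishes this graph from one in which a clique of size $O(v^{1/2-\delta})$ has been planted at random. See [3] for its use in statistics and [2] for its use in online learning.

**Theorem 13** *Let $C$ consist of the Bernoulli distributions with parameters $1/2$ and $3/4$, and let $0<\epsilon<1/2$. Under the planted clique conjecture, no family of distributions $q$ on $n\times n$ images has both one visit redundancy $O(n^{1/2-\epsilon})$ and a polynomial time algorithm for computing $q(x)$.*

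**Proof.** Suppose such a family exists, with one visit redundancy $r$. Let $s=\lceil n^{1/2-\epsilon/2}\rceil$, so that $r=o(s)$.

Suppose that $x$ has an $s\times s$ submatrix of ones, whose rows and columns need not be consecutive. Paint $V$ with parameter $3/4$. Then paint all the rows and columns that miss the submatrix with parameter $1/2$, using at most $2s+2$ strips. By (6), for large $n$,

$$2^{n^2}q(x)\ge2^{-(2s+3)r}(3/2)^{s^2}\ge2^s.$$

For a uniformly random image, $2^{n^2}q(x)$ has mean one. So it reaches $2^s$ with probability at most $2^{-s}$.

Given a graph on $2n$ vertices, let $x$ be the adjacency matrix between its two halves. Without a planted clique, $x$ is uniform. A planted clique of size $3s$ has at least $s$ vertices in each half with probability tending to one. Comparing $2^{n^2}q(x)$ with $2^s$ therefore detects the clique in polynomial time. $\square$

## 5 Discussion

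Our lower bounds concern the bits spent on individual regions. They do not prevent a Bayesian method from having a short total code length against tilings, which a uniform prior achieves [9, Section 4]. In a loop, whatever is overpaid inside the region is saved outside it. The results matter when each region has its own budget of bits, or when predictions must be good for every group in a family.

The bounds of Section 3 use exact cancellation in the pair $C^*$. By Theorem 1, they apply to every invariant algorithm that accepts arbitrary models, but we do not claim them for every $C$.

Two exponents remain undetermined. For an order invariant method designed for a fixed pair of models, the best local redundancy over all orders is $\Omega(n)$ and $O(n^{4/3})$. For polynomial time methods, the best one visit redundancy lies between the conditional bound of Theorem 13 and $O(n)$. The latter follows from the proof of Theorem 10, since each mixed node then has a single run.

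## 6 Conclusions

The order dependence of SBayes cannot be removed while keeping its guarantee on every rectangle. For the pair $C^*$ with two layers in arbitrary order, the best Bayesian method has local redundancy $\Theta(n^{4/3})$, compared with $O(\log n)$ for SBayes. For general families of regions containing the whole image, the optimum for this pair is $\gamma(\mathcal R)$ up to logarithmic factors, and a block code attains it to that accuracy. For every pair of distinct positive models, order invariance alone costs $\Omega(n)$ bits on some rectangle, already with two raster passes. On those orders, quadtree weighting is optimal among order invariant methods up to a logarithmic factor.

## References

[1] D. Adamskiy, W. M. Koolen, A. Chernov, and V. Vovk. A closer look at adaptive regret. *Journal of Machine Learning Research*, 17:1–21, 2016.

[2] P. Awasthi, M. Charikar, K. A. Lai, and A. Risteski. Label optimal regret bounds for online local learning. In *Conference on Learning Theory*, 2015.

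[3] Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. In *Conference on Learning Theory*, 2013.

[4] S. Chatterjee and S. Goswami. Spatially adaptive online prediction of piecewise regular functions. arXiv:2203.16587, 2022.

[5] A. Blum and T. Lykouris. Advancing subgroup fairness via sleeping experts. arXiv:1909.08375, 2019.

[6] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete and Computational Geometry*, 4:467–489, 1989.

[7] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. In *ACM Symposium on the Theory of Computing*, 1997.

[8] W. M. Koolen, D. Adamskiy, and M. K. Warmuth. Putting Bayes to sleep. In *Advances in Neural Information Processing Systems*, pages 135–143, 2012.

[9] W. S. Lee. Tiling and adaptive image compression. *IEEE Transactions on Information Theory*, 46(5), 2000.

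[10] M. Malliaris and S. Shelah. Regularity lemmas for stable graphs. *Transactions of the American Mathematical Society*, 366:1551–1585, 2014.

[11] G. Matheron. Modèle séquentiel de partition aléatoire. Technical report, Centre de Morphologie Mathématique, Fontainebleau, 1968.

[12] Y. Nakahara and T. Matsushima. A stochastic model for block segmentation of images based on the quadtree and the Bayes code for it. arXiv:2106.03349, 2021.

[13] D. Ryabko. Things Bayes can't do. arXiv:1610.08239, 2016.

[14] F. M. J. Willems, Y. M. Shtarkov, and T. J. Tjalkens. The context-tree weighting method: Basic properties. *IEEE Transactions on Information Theory*, 41(3):653–664, 1995.

[15] Order-invariant online learning forces an exponential family. arXiv:2612.28764, 2026.
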